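# Resilient Interval Estimation for Generic Nonlinear Discrete-Time Systems: An Exact Law for the Times at Which Attacks Can Hide the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks at which times an attacker can keep every interval observer wide. We consider nonlinear discrete-time plants on a compact box, with bounded noise and additive attacks at known locations. There are $n$ states, $l$ sensors and $p$ independent attack channels, which enter the dynamics with rank $r$ and the outputs with rank less than $p$. Call a set $S$ of times *affordable* if $(l-p)|S\cap I|\le n+r(|I|-1)$ for every time interval $I$. For each horizon, there is an open and dense set of $C^1$ pairs of dynamics and sensors on which a moving-window observer has the following property. After $3n$ steps its width is at most a constant times the noise bound, except at times that form an affordable set within any stretch of that horizon. Conversely, every finite affordable set can be forced on all observers, on a nonempty open set of plants. We also obtain the corresponding law for observers with a fixed lag.

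## I. Introduction

An interval observer returns a box that is guaranteed to contain the state. Under false data injection, this box should stay narrow whatever the attacker does. Khajenejad, Jin, Dinh and Yong [1] construct such an observer for nonlinear plants with attacked actuators and sensors. They handle nonlinear sensors on a bounded state space by an affine outer-approximation. The approximation error enters their interval width at every step, even without noise (see the proof of [1, Lemma 2]).

Some loss can be inevitable, since a nonlinear sensor may give the same reading at two states between which the attacker is free to choose. However, the attacker must first steer the plant to such a place, and steering takes time. We therefore ask: *at which times can the attacker keep the interval wide?*

*Literature review.* For unconstrained linear plants, noise-free ambiguity does not depend on the trajectory, so the attacker has no timing to choose. Observer existence is settled in [2], and with a lag in [3]. For nonlinear plants, Guo, Moreno and Streif [4] characterize the existence of an unknown input estimator whose error bound holds at all times. Their result does not describe what remains possible when no such estimator exists.

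Generic observability goes back to Takens [5] and Aeyels [6]. With *known* inputs, it holds when outputs outnumber inputs, both in continuous time [7] and for invertible discrete-time dynamics [8], [9]. For one unknown function in a differential equation, Busvelle and Gauthier [10] show that identifiability is generic with three or more outputs. These works are the closest in method, but they do not address the timing of failures. We use their dimension-counting approach, with polynomial perturbations as in [11].

*Contributions.* In the setting of the abstract, we determine exactly which finite time patterns can be forced on a nonempty open set of plants (Theorems 1 and 2). The answer has the form of a token-bucket constraint [12]. The attacker holds at most $n$ tokens, earns $r$ per step, and pays $l-p$ for each step at which the state is hidden.

For $l>p+r$, two consequences follow. First, for any $\varepsilon>0$, a real-time observer for a generic plant has width proportional to the noise outside a long-run fraction $r/(l-p)+\varepsilon$ of the times. This fraction is sharp when $l-p\le n-r+1$. Second, the least lag that generically removes all exceptional times is $\lfloor (n-r)/(l-p-r)\rfloor$.

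Throughout, genericity concerns the dynamics and the sensors together. The results describe what the data determine, and we make no claim of computational efficiency.

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the maximum norm, $|S|$ for cardinality, and $J^\psi$ for the Jacobian of $\psi$. For times, $[i,k]=\{i,\dots,k\}$, and intervals are nonempty. The width of a box $[\underline x,\overline x]$ is $\|\overline x-\underline x\|$.

**Definition 1 (Secants).** Let $x,e\in\mathbb R^n$ with $e\ne0$. The *finite secant* at $x$ with direction $e$ is the linear functional $\sigma[\psi]=\psi(x+e)-\psi(x)$. Its *points* are $x$ and $x+e$. The *tangent secant* is $\sigma[\psi]=J^\psi(x)e$, and its only point is $x$. Secants act componentwise on vector-valued maps.

By Hermite interpolation, the values and gradients of a polynomial can be prescribed freely at finitely many distinct points, with degree bounded in terms of the number of points. We use the following consequences.

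- Independent families of secants and point evaluations with disjoint point sets are jointly independent.
- Independent secants at a common point $x$ remain independent when evaluation at $x$ is added.
- Independent tangent secants remain independent when evaluations at distinct points are added.
- Two secants at $x$ are dependent only if they are equal, or are both tangent with parallel directions.

Next, we recall two standard tools.

**Proposition 1 (Parameter Counting).** Let $Z$ be a smooth manifold. Consider $M$ scalar equations $\lambda_z[\psi]=b(z)$ in the unknown $z\in Z$. In each equation, $\psi$ is a component of a polynomial map $\Psi$, the functional $\lambda_z$ is a point evaluation or a secant of fixed type, and all data depend smoothly on $z$. Suppose that, for every $z$, the functionals applied to any one component are linearly independent. If the *balance* $\dim Z-M$ is negative, then for all large $\mu$ the system has no solution for almost every $\Psi$ of degree at most $\mu$.

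*Proof.* For each $z$, the equations are $M$ independent affine conditions on the coefficients of $\Psi$. The solutions $(z,\Psi)$ therefore form a manifold of smaller dimension than the coefficient space. Its projection onto that space has measure zero. ∎

**Proposition 2 (Rado [13]).** Let $\mathcal U_j$, $j\in S$, be finitely many subspaces of a finite-dimensional vector space. Suppose $\dim\sum_{j\in J}\mathcal U_j\ge m|J|$ for all $J\subseteq S$. Then one can choose $m$ vectors from each $\mathcal U_j$ so that all $m|S|$ vectors are linearly independent.

## III. Problem Formulation

***System Assumptions.*** As in [1], consider
$$
x_{k+1}=f(x_k)+Ww_k+Gd_k,\qquad y_k=h(x_k)+Vv_k+Hd_k, \tag{1}
$$
where $x_k\in\mathcal X\subset\mathbb R^n$, $y_k\in\mathbb R^l$, $d_k\in\mathbb R^p$ and $\|w_k\|,\|v_k\|\le\delta$. The set $\mathcal X$ is a compact box with nonempty interior. The matrices $W,V,G,H$ are fixed, and $\delta\ge0$ is known.

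A *plant* is a pair $(f,h)$ in $\mathcal P=C^1(\mathcal X,\mathbb R^{n+l})$, equipped with the $C^1$ norm. The observer knows the plant. A *trajectory* is a finite or infinite solution of (1) in $\mathcal X$.

***Attack Signal Assumptions.*** The signal $d_k$ is arbitrary, provided that the state stays in $\mathcal X$. The attacker may know the plant and its state.

**Assumption 1.** $\operatorname{rk}\begin{bmatrix}G\\H\end{bmatrix}=p$ and $\operatorname{rk}H<p$.

The first condition excludes redundant channels. The second says that some attack direction reaches the outputs only through the state. Put
$$
r=\operatorname{rk}G,\quad q=n-r,\quad a=p-\operatorname{rk}H,\quad m=l-\operatorname{rk}H,\quad \kappa=l-p=m-a .
$$

***System Transformation.*** Following [1], write $H=U_1\Xi E_1^\top$, where $\Xi$ is invertible and $[U_1\ U_2]$, $[E_1\ E_2]$ are orthogonal. Set $G_i=GE_i$ and $h_i=U_i^\top h$. Then $h_2$ has $m$ components. The matrix $G_2$ has full column rank $a$, so $1\le a\le r$.

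Choose $\Pi\in\mathbb R^{(n-a)\times n}$ with kernel $\operatorname{Im}G_2$, such that its first $q$ rows form a matrix $\Pi_1$ with kernel $\operatorname{Im}G$. Define
$$
\Phi=\Pi\,(f-G_1\Xi^{-1}h_1),\qquad F=\Pi_1f .
$$
Thus $F$ consists of the first $q$ components of $\Phi$. Every trajectory satisfies
$$
\Pi_1x_{j+1}=F(x_j)+O(\delta). \tag{2}
$$
Two trajectories with equal outputs satisfy
$$
\Pi(x'_{j+1}-x_{j+1})=\Phi(x'_j)-\Phi(x_j)+O(\delta),\qquad h_2(x'_j)-h_2(x_j)=O(\delta), \tag{3}
$$
as one sees by eliminating $E_1^\top d_j$ with $U_1^\top y_j$. The implied constants depend only on the fixed matrices.

**Definition 2 (Framer with Lag).** A *framer of lag $D\ge0$* is any rule that maps $\delta$, a box containing $x_0$, and $y_0,\dots,y_{k+D}$ to a box containing $x_k$ for every trajectory consistent with these data. A *real-time* framer has $D=0$.

**Definition 3 (Forced Times).** A finite nonempty set $K\subset\mathbb Z$ can be *forced at lag $D$* on a plant if there is $\gamma>0$ with the following property. For every sufficiently large $t$, some noise-free trajectory makes every framer of lag $D$ have width at least $\gamma$ at all times in $K+t$. This must hold even when the framer is given $\delta=0$ and the exact initial state.

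**Problem 1.** Determine which sets can be forced on a nonempty open set of plants. Find a framer that, for generic plants, has width proportional to $\delta$ outside such sets.

## IV. Resilient Interval Observer Design and Fundamental Limits

We first give the framer, then bound the times at which it is wide, and finally show that no framer admits a better generic bound.

### A. Interval Framer Design

We use the standard set-membership construction (cf. [14]) on a short window. For $k\ge3n$, let
$$
[\underline x_k,\overline x_k]=\text{interval hull of }\{x'_k:\ x'\text{ is a trajectory on }[k-3n,k+D]\text{ with the measured outputs}\}. \tag{4}
$$
For $k<3n$, return $\mathcal X$. The true trajectory is always a candidate, so this is a framer of lag $D$.

Input framers are obtained one step later, as the interval hull of
$$
\begin{bmatrix}G\\H\end{bmatrix}^{\dagger}\begin{bmatrix}x^+-f(x)-Ww\\ y_k-h(x)-Vv\end{bmatrix}
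$$
over $x\in[\underline x_k,\overline x_k]$, $x^+\in[\underline x_{k+1},\overline x_{k+1}]$ and $\|w\|,\|v\|\le\delta$. Their width is $O(\delta)$ whenever both state widths are, so we study only the state.

**Definition 4 (Affordable Sets).** A set $S\subset\mathbb Z$ is *affordable* if
$$
\kappa\,|S\cap I|\le n+r(|I|-1)=q+r|I|\quad\text{for every finite interval } I. \tag{5}
$$

Translates and subsets of affordable sets are affordable. If $\kappa\le r$, every set is affordable.

### B. Generic Accuracy of the Framer

As the noise vanishes, two indistinguishable trajectories may approach each other at different rates at different times. The following objects describe the possible limits.

**Definition 5 (Chains and Ghosts).** A *path* is a finite sequence in $\mathcal X$ with $\Pi_1x_{j+1}=F(x_j)$. A *chain* on $[i,k]$ along a path consists of secants $\sigma_j$ at $x_j$, with directions $e_j$ and points in $\mathcal X$, such that $\sigma_j[h_2]=0$. Each link from $j$ to $j+1$ must be of one of three kinds:

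- *level:* the two secants have the same type, and $\sigma_j[\Phi]=\Pi e_{j+1}$;
- *up:* $\sigma_j$ is tangent, and $\Pi e_{j+1}=0$;
- *down:* $\sigma_{j+1}$ is tangent, and $\sigma_j[\Phi]=0$.

The chain *closes* if $\sigma_k[\Phi]=0$. A *ghost* is a chain with $\Pi e_i=0$ and only level and up links. It *covers* the times in $[i,k]$.

Call $u'$ a *successor* of $u$ if $F(u)=\Pi_1u'$. Checking the three kinds of link gives the following fact.

**(S)** Every point of $\sigma_j$ has a successor among the points of $\sigma_{j+1}$. Every point of $\sigma_{j+1}$ is a successor of a point of $\sigma_j$.

Counting equations is complicated by the attacker's ability to revisit points, which makes equations repeat. We stop each count at the first repetition and show that the repetition itself supplies enough additional equations.

In the next two proofs, each violation yields a solution of one of finitely many systems, indexed by the types of the secants and links and by the coincidences among points. Proposition 1 is applied to $\Psi=(\Phi,h_2)$, on the set of unknowns where the stated disjointness and independence conditions hold. The linear map $(f,h)\mapsto\Psi$ is onto for polynomials of degree at most $\mu$, so null sets pull back to null sets.

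**Lemma 1.** Suppose Assumption 1 holds and $\kappa>r$. Fix $\ell$. For all large $\mu$, almost every polynomial plant of degree at most $\mu$ has the following properties along every path of length at most $\ell$.

(i) The set of times covered by ghosts is affordable.

(ii) No ghost closes.

*Proof.* (i) Let $S$ be the set of covered times. Define the additive quantity $\operatorname{ex}(I)=\kappa|S\cap I|-r|I|$, and suppose that it exceeds $q$ on some interval.

*Choice of the interval.* Take a shortest interval $I$ with $\operatorname{ex}(I)>q$. Every proper prefix $J$ satisfies $\operatorname{ex}(J)=\operatorname{ex}(I)-\operatorname{ex}(I\setminus J)>0$. In particular, the first element of $I$ lies in $S$.

Extend $I$ to the left for as long as the added times belong to $S$. Each added time contributes $\kappa-r>0$. After a time shift, we have $I=[0,k]$ with
$$
-1\notin S,\qquad \operatorname{ex}(I)>q,\qquad \operatorname{ex}([0,j])>0\quad(0\le j\le k). \tag{6}
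$$

*Choice of the ghosts.* Every ghost meeting $I$ starts in $I$, and ghosts may be truncated on the right. Cover $S\cap I$ by as few ghosts contained in $I$ as possible. Then none of their intervals contains another, and each time is covered at most twice.

If two chosen ghosts cover a time $j$, their secants at $j$ are independent. Otherwise these secants are equal, or are parallel tangents. In the second case, all secants of the earlier ghost up to time $j$ are tangent, and we rescale them by a common factor to obtain equality at $j$. Following the earlier ghost until $j$ and the later one afterwards then gives a single ghost covering both intervals. This contradicts minimality.

*The count.* Let *layer $j$* consist of $x_j$ and the points of the chosen secants at time $j$. Let $N\in[1,k+1]$ be maximal such that layers $0,\dots,N-1$ are pairwise disjoint. Let $g$ be the number of chosen secants in these layers, so that $g\ge|S\cap[0,N-1]|$.

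The unknowns are $x_0,\dots,x_{N-1}$ and the $g$ directions. We count as follows.

- The path has $nN$ unknowns and satisfies $q(N-1)$ equations.
- A direction that starts a ghost or follows an up link lies in $\ker\Pi$, and so has $a$ unknowns. Any other direction has $n$ unknowns and comes with the $n-a$ equations of a level link.
- Each secant satisfies the $m$ equations $\sigma[h_2]=0$.

The functionals are independent within each layer, and the layers are disjoint. The balance is
$$
nN-q(N-1)+(a-m)g=q+rN-\kappa g\le q-\operatorname{ex}([0,N-1]). \tag{7}
$$
If $N=k+1$, this is negative by (6).

Otherwise, some point $u'$ of layer $N$ belongs to an earlier layer. It is a successor of a point $u$ of layer $N-1$. This follows from the path equation or from (S), or from $\Pi e_N=0$ if $u'$ belongs to a ghost starting at $N$. Add the $q$ equations $F(u)=\Pi_1u'$. They introduce no new unknown. They preserve independence, since no other equation applies a functional from layer $N-1$ to $F$. The balance is now at most $-\operatorname{ex}([0,N-1])<0$.

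(ii) Apply the same count to a single closing ghost on $[0,k]$. Here $g=N$, so the balance in (7) is $q-(\kappa-r)N$. If $N\le k$, we gain $q$ equations as above. If $N=k+1$, we gain the $q$ equations $\sigma_k[F]=0$. In both cases the balance becomes negative. ∎

The next lemma will show that, after a transient, every ambiguity begins with a ghost.

**Lemma 2.** Suppose Assumption 1 holds and $\kappa>r$. For all large $\mu$, almost every polynomial plant of degree at most $\mu$ has the following properties.

(i) A closing chain with only level and down links has fewer than $n$ secants.

(ii) A chain with only level links has fewer than $2n$ secants.

*Proof.* (i) Suppose such a chain has $n$ secants. Let $N\in[1,n]$ be maximal such that its last $N$ secants have pairwise disjoint point sets. Number these secants $0,\dots,N-1$.

Their base points and directions give $2nN$ unknowns. There are $q(N-1)$ path equations and $mN$ sensor equations. There are also $(n-a)N$ equations setting each $\sigma_j[\Phi]$ equal to $\Pi e_{j+1}$ or to $0$. The balance is $q-(\kappa-r)N$, which is negative if $N=n$.

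If $N<n$, then $\sigma_{-1}$ shares a point $u$ with some $\sigma_j$, $j\ge0$. By (S), $F(u)=\Pi_1u'$ for a point $u'$ of $\sigma_0$.

- If $j=N-1$, closing gives $F(u)=F(x_{N-1})$. We add the $q$ independent equations $F(x_{N-1})=\Pi_1u'$.
- If $j<N-1$, then $u$ also has a successor $u''$ among the points of $\sigma_{j+1}$. The relation $\Pi_1u'=\Pi_1u''$ restricts the unknowns to a subspace of codimension $q$.

Either way, the balance becomes $-(\kappa-r)N<0$.

(ii) Suppose such a chain has $2n$ secants. They all have the same type. Let $N\in[1,2n]$ be maximal such that $\sigma_0,\dots,\sigma_{N-1}$ are linearly independent, and let $P$ be their set of points.

*Finite secants.* The unknowns are the distinct points of $P$, and $|P|\le2N$. We use the $mN$ sensor equations and the $(r-a)(N-1)$ link equations for the last $r-a$ components of $\Phi$. By (S), all but at most two points of $P$ have a successor in $P$. Choosing one successor for each gives at least $q(|P|-2)$ equations on $F$. The balance is at most
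$$
2q+r-a-(\kappa-r)N,
$$
which is negative if $N=2n$.

If $N<2n$, then $\sigma_N$ is a combination of the earlier secants, so both its points lie in $P$. Every point of $P$ now has a successor in $P$, and the link from $N-1$ to $N$ can also be used. The balance is at most $r|P|-(r-a)N-mN\le-(\kappa-r)N<0$.

*Tangent secants.* Here $|P|\le N$. Rescale all directions so that $e_0$ lies on the Euclidean unit sphere. There are $n|P|+nN-1$ unknowns. We use $mN$ sensor equations, $(n-a)(N-1)$ link equations and at least $q(|P|-1)$ successor equations. The balance is at most
$$
q+n-a-1-(\kappa-r)N,
$$
which is negative if $N=2n$.

If $N<2n$, then $x_N\in P$ and $e_N=\sum_{j<N}c_je_j$. Add the $N$ coefficients $c_j$ as unknowns. All points of $P$ now have successor equations, and one more link can be used. The balance is at most $N-1-(\kappa-r)N<0$. ∎

We can now bound the times at which the framer is wide, including in the presence of noise.

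**Theorem 1 (Wide Times Are Affordable).** Suppose Assumption 1 holds, and fix integers $D,L\ge0$. There is an open and dense set $\mathcal O\subset\mathcal P$ such that each plant in $\mathcal O$ has a constant $c$ with the following property. For any $\delta\ge0$ and any trajectory, let $K$ be a nonempty set of times $k\ge3n$ at which the framer (4) satisfies
$$
\|\overline x_k-\underline x_k\|>c\,\delta .
$$
If $\max K-\min K\le L$, then $K+[0,D]$ is affordable.

*Proof.* There is nothing to prove if $\kappa\le r$. Otherwise, the plants satisfying Lemmas 1 and 2 with $\ell=L+D+3n+1$ are dense in $\mathcal P$, because polynomials are dense. Fix such a plant $(f,h)$. It suffices to find one constant $c$ that works on a neighborhood of it.

Suppose there is none. Then there are plants $(f^\nu,h^\nu)\to(f,h)$, noise bounds $\delta^\nu$, trajectories $x^\nu$ and sets $K^\nu$ that violate the claim with $c=2\nu$. Since $\mathcal X$ is bounded, $\delta^\nu\to0$. After shifting time and passing to a subsequence, $K^\nu=K$ is fixed and $x_j^\nu\to x_j$ on $[\min K-3n,\max K+D]$. By (2), the limit is a path of $(f,h)$.

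We show that, for each $k\in K$, a ghost along this path covers $[k,k+D]$. This contradicts Lemma 1(i).

*Limiting secants.* Fix $k\in K$. By (4), there are trajectories $x'^\nu$ on $[k-3n,k+D]$ with the same outputs as $x^\nu$, such that $t_j^\nu=\|x_j'^\nu-x_j^\nu\|$ satisfies $t_k^\nu>\nu\delta^\nu$.

Pass to a subsequence on which each $t_j^\nu$ is always zero or always positive. We may also assume that the points $x_j'^\nu$ and the normalized nonzero differences converge, and that all ratios of positive $t_j^\nu$ converge in $[0,\infty]$. Call $j$ *active* if $t_j^\nu>0$ and $\delta^\nu/t_j^\nu\to0$. The time $k$ is active.

For active $j$, define a scale $\tau_j^\nu$. If $t_j^\nu\not\to0$, put $\tau_j^\nu=1$. Otherwise put $\tau_j^\nu=t_{j'}^\nu$, where $j'$ is the least index for which $t_{j'}^\nu/t_j^\nu$ has a positive finite limit. Let
$$
e_j=\lim_\nu\,(x_j'^\nu-x_j^\nu)/\tau_j^\nu\ne0 .
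$$
Let $\sigma_j$ be the secant at $x_j$ with direction $e_j$, finite in the first case and tangent in the second. Whenever $\psi^\nu\to\psi$ in $C^1$, we have $(\psi^\nu(x_j'^\nu)-\psi^\nu(x_j^\nu))/\tau_j^\nu\to\sigma_j[\psi]$.

Dividing (3) by the appropriate scale gives $\sigma_j[h_2]=0$ for active $j$, together with three implications.

- (a) If $j+1$ is active and $t_j^\nu/t_{j+1}^\nu\to0$, then $\Pi e_{j+1}=0$. If $j$ is also active, the link is up.
- (b) If $j$ is active and $t_{j+1}^\nu/t_j^\nu\to0$, then $\sigma_j[\Phi]=0$. If $j+1$ is also active, the link is down.
- (c) If $t_{j+1}^\nu/t_j^\nu$ has a positive finite limit and one of the two times is active, then both are active and the link is level.

*Going backward.* Starting from $k$, move from $j+1$ to $j$ for as long as $t_j^\nu/t_{j+1}^\nu\not\to0$. The visited times are active and carry a chain with level and down links. By Lemma 2, this chain has fewer than $2n$ secants after its last down link and fewer than $n$ before that link. It therefore cannot reach $k-3n$. So it stops at some $i\le k$, where (a) gives $\Pi e_i=0$.

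*Going forward.* Starting from $i$, move from $j$ to $j+1$ for as long as $t_{j+1}^\nu/t_j^\nu\not\to0$. The visited times are active and carry a ghost. If this process stopped before $k+D$, the ghost would close by (b), contrary to Lemma 1(ii). Hence the ghost covers $[k,k+D]$. ∎

### C. Attacks That Attain the Bound

The converse rests on the fact that (5) implies Rado's condition for a suitable linear system.

**Theorem 2 (Affordable Times Can Be Forced).** Suppose Assumption 1 holds, $K$ is finite and nonempty, and $K+[0,D]$ is affordable. Let $(\bar f,\bar h)\in\mathcal P$ have an equilibrium $x^*=\bar f(x^*)$ in the interior of $\mathcal X$. Then there are $c_1,\gamma>0$ such that, for every small $\varepsilon>0$, some nonempty open set of plants has the following properties.

- Its plants lie within uniform distance $c_1\varepsilon$ of $(\bar f,\bar h)$.
- On each of them, $K$ can be forced at lag $D$ with width at least $\gamma\varepsilon$.
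- The pattern can be forced repeatedly along one trajectory, with period $\max K-\min K+D+2n$.

*Proof.* Translate $K$ so that $S=K+[0,D]$ has least element $n$, and let $M=\max S$.

*Step 1: Candidate trajectories.* Let $\omega$ collect the parameters $d_0,\dots,d_{M-1}\in\mathbb R^p$ and $b_j\in\mathbb R^a$, $j\in S$. Given a plant and $x_0$, let $x_j$ be the noise-free solution under the attack $d_j$, with $d_j=0$ for $j\ge M$. Put $x'_j=x_j$ for $j\notin S$. For $j+1\in S$, put
$$
x'_{j+1}=f(x'_j)+Gd'_j,\qquad d'_j=d_j+E_1\Xi^{-1}\big(h_1(x_j)-h_1(x'_j)\big)+E_2b_{j+1}.
$$
For each maximal interval $[i,k]\subseteq S$, the sequence $x_0,\dots,x_{i-1},x'_i,\dots,x'_k$ solves (1) without noise. Define its last attack value $d'_k$ by the same formula with $b_{k+1}=0$. Its output component $U_1^\top y$ then agrees with that of $x$ through time $k$. The remaining outputs agree, for all these intervals, if
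$$
\Gamma(\omega):=\big(h_2(x'_j)-h_2(x_j)\big)_{j\in S}=0. \tag{8}
$$
For $j\in K$, the interval $[j,j+D]$ lies in one maximal interval of $S$. Hence (8) forces every framer of lag $D$ to contain both $x_j$ and $x'_j$.

*Step 2: A model on $\mathbb R^n$.* Choose a basis $\beta_1,\dots,\beta_n$ whose first $r$ vectors span $\operatorname{Im}G$. Set $A\beta_i=\beta_{i+r}$, or $A\beta_i=0$ if $i+r>n$. Then
$$
A^n=0,\qquad \operatorname{rk}[G\ \ AG\ \cdots\ A^{t-1}G]=\min(n,rt).
$$
Take $f(x)=Ax$, $h_1=0$ and $x_0=0$. All $x_j$ and $x'_j$ are now linear in $\omega$. Let $\mathcal U_j$ be the space of linear functionals of $\omega$ that factor through $(x_j,x'_j)$.

Let $J=\{j_1<\dots<j_s\}\subseteq S$. The state $x_{j_1}$ is arbitrary, because $j_1\ge n$. Given $x_{j_i}$, the state $x_{j_{i+1}}$ ranges over an affine space of dimension $\min(n,r(j_{i+1}-j_i))$. Moreover, the parameters $(b_j)_{j\in J}$ leave $x$ unchanged and act injectively on $(x'_j)_{j\in J}$. Therefore
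$$
\dim\sum_{j\in J}\mathcal U_j\ \ge\ a|J|+n+\sum_{i<s}\min\big(n,\,r(j_{i+1}-j_i)\big).
$$
Split $J$ into clusters at the gaps with $r(j_{i+1}-j_i)\ge n$. Apart from the term $a|J|$, a cluster spanning an interval $I$ contributes $n+r(|I|-1)$ to the right-hand side. By (5), this is at least $\kappa|J\cap I|$. So the dimension is at least $(a+\kappa)|J|=m|J|$.

By Proposition 2, there are $m\times n$ matrices $C_j,C'_j$ such that $\omega\mapsto(C'_jx'_j-C_jx_j)_{j\in S}$ is onto. Let $R$ be a right inverse of this map.

Choose $\omega^0$ so that the $2|S|$ points $x_j^0,x_j'^0$, $j\in S$, are distinct. This is possible because each difference is a nonzero linear function of $\omega$. It depends on $b_j$ if both times equal $j$, and otherwise on $d_{j-1}$, where $j$ is the later time.

Let $h_2$ be smooth and compactly supported, equal to $C_j(x-x_j^0)$ near $x_j^0$ and to $C'_j(x-x_j'^0)$ near $x_j'^0$. For some $\rho,\gamma>0$ and all $\|u\|\le\rho$, the parameter $\omega=\omega^0+Ru$ then gives
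$$
\Gamma(\omega)=u,\qquad \|x'_j-x_j\|\ge2\gamma\quad(j\in S).
$$

*Step 3: Robustness and repetition.* Let $\mathcal B$ be a closed ball about $0$ whose interior contains all these states, including $x_j$ up to time $M+n$. Put $c_0=\sum_{i<n}\|A^i\|$. Consider any plant within uniform distance $\eta$ of the model on $\mathcal B$, and any initial state with $\|x_0\|\le c_0\eta$.

The model is Lipschitz. Hence all states in Step 1, and the map $\Gamma$, differ from their model values by $O(\eta)$, uniformly over $\|u\|\le\rho$. For small $\eta$, the states remain in $\mathcal B$, we have $\|x'_j-x_j\|\ge\gamma$ on $S$, and the continuous map
$$
u\mapsto u-\Gamma(\omega^0+Ru)
$$
sends the ball $\|u\|\le\rho$ into itself. Brouwer's theorem gives a fixed point, which solves (8).

Since $A^n=0$, after $n$ attack-free steps the state again satisfies $\|x\|\le c_0\eta$. It continues to do so while the attacker waits. The same bound holds while waiting from the initial state $0$. Thus the attack can start at any time and can be repeated with period $M+n$.

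*Step 4: Placing the model in $\mathcal X$.* The substitution
$$
x=x^*+\varepsilon\tilde x,\qquad y=\bar h(x^*)+\varepsilon\tilde y,\qquad d=\varepsilon\tilde d
$$
preserves the noise-free form of (1). Using a smooth cutoff, form a plant that equals the rescaled model on $x^*+\varepsilon\mathcal B$ and equals $(\bar f,\bar h)$ outside $x^*+2\varepsilon\mathcal B$. On the larger ball, both are within $O(\varepsilon)$ of $(x^*,\bar h(x^*))$. The new plant is therefore within uniform distance $O(\varepsilon)$ of $(\bar f,\bar h)$. By Step 3, the plants at uniform distance less than $\eta\varepsilon$ from it form the required open set. ∎

In particular, take $(\bar f,\bar h)$ affine with an interior equilibrium. A deviation of size $O(\varepsilon)$ from this plant can force a width of order $\varepsilon$ at any prescribed finite affordable set of times.

### D. The Exact Law and Its Consequences

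**Corollary 1.** Under Assumption 1, a finite nonempty set $K$ can be forced at lag $D$ on a nonempty open set of plants if and only if $K+[0,D]$ is affordable.

*Proof.* Theorem 2 gives sufficiency. Conversely, such an open set meets the set $\mathcal O$ of Theorem 1 with $L=\max K-\min K$. Apply that theorem with $\delta=0$. ∎

**Corollary 2 (Frequency and Lag).** Suppose Assumption 1 holds and $l>p+r$.

(i) Let $\varepsilon>0$. For each plant in an open and dense set, there is $c$ such that the real-time framer (4) exceeds width $c\delta$ only on a set of times of upper density at most $r/(l-p)+\varepsilon$. This holds for every $\delta$ and every infinite trajectory.

(ii) Let $\varepsilon>0$ and $l-p\le n-r+1$. On a nonempty open set of plants, some noise-free attack keeps every real-time framer above a fixed positive width on a set of times of density at least $r/(l-p)-\varepsilon$.

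(iii) Let
$$
D^*=\left\lfloor\frac{n-r}{l-p-r}\right\rfloor .
$$
If $D\ge D^*$, then each plant in an open and dense set has a constant $c$ such that (4) has width at most $c\delta$ at all times $k\ge3n$. If $D<D^*$, then on a nonempty open set of plants no framer of lag $D$ satisfies such a bound after any fixed transient.

*Proof.* (i) By Theorem 1, any $L$ consecutive times after $3n$ contain at most $(q+rL)/\kappa$ exceptional ones. Take $L$ large.

(ii) The set $S=\{j:\lfloor rj/\kappa\rfloor>\lfloor r(j-1)/\kappa\rfloor\}$ has density $r/\kappa$. It satisfies $\kappa|S\cap I|-r|I|\le\kappa-1\le q$, so it is affordable. Apply Theorem 2, with repetition, to $K=S\cap[1,L]$ for large $L$.

(iii) The interval $[0,D]$ is affordable exactly when $(\kappa-r)(D+1)\le q$, that is, when $D<D^*$. Apply Theorems 1 and 2 to a single time. ∎

## V. Illustrative Example

Consider the noise-free plant with state $x=(\xi,\zeta)\in[-\tfrac32,\tfrac32]^2$ and
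$$
\xi_{k+1}=\zeta_k,\qquad \zeta_{k+1}=d_k,\qquad y_k=\big(\zeta_k^2,\ \ \zeta_k^3-\zeta_k,\ \ \xi_k(\zeta_k+2)\big).
$$
Here $n=2$, $l=3$ and $p=r=1$. Condition (5) reads $2|S\cap I|\le|I|+1$. Thus a set is affordable exactly when it contains no two consecutive times.

This plant exhibits the law directly. For $k\ge1$, the value $\xi_k=\zeta_{k-1}$ is known at time $k$. Its magnitude comes from the first sensor at time $k-1$, and its sign from the third sensor at time $k$. The first two sensors determine $\zeta_k$ unless $\zeta_k=\pm1$, and the third determines it unless $\xi_k=0$.

The current state is therefore ambiguous exactly when $x_k=(0,\pm1)$. This cannot happen twice in a row, and a lag of $D^*=1$ resolves it. Conversely, for any affordable $S$, the attacker can set $\zeta_k=1$ on $S$ and $\zeta_k=0$ elsewhere. Every real-time framer then has width at least $2$ at the times $k\ge1$ in $S$.

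The ambiguous pair survives $C^1$-small changes of the sensors. Indeed, the Jacobian of $h(\xi,\zeta)-h(\xi,\zeta')$ with respect to $(\xi,\zeta,\zeta')$ has determinant $-16$ at $(0,1,-1)$.

For a second illustration, take the dimensions of the power system in [1]: six states, one attacked actuator and one attacked sensor. Then $n=6$, $p=2$ and $r=1$. For generic nonlinear plants of these dimensions, the results above give the following sharp bounds.

| Sensors $l$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| Longest run of wide times, and least lag $D^*$ | 5 | 2 | 1 | 1 | 1 | 0 |
| Supremal long-run fraction of wide times | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 0 |

## VI. Conclusion

We determined when additive attacks at known locations, with rank-deficient feedthrough, can hide the state of a generic nonlinear plant on a compact box. The finite time patterns that can be forced on an open set of plants are exactly those allowed by a token-bucket inequality. After a short transient, a finite-window framer for a generic plant has width proportional to the noise outside such patterns.

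The constant in Theorem 1 comes from compactness and depends on the plant, the lag and the horizon. Explicit constants, efficient approximations of (4), and the corresponding law for prescribed dynamics with only the sensors generic are left for future work.
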